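\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\title{Extended states on nonamenable regular graphs: hyperbolic lattices, large girth, and unitary colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that the Anderson model has absolutely continuous spectrum at weak disorder on every Cayley graph of a non-elementary hyperbolic group and on every regular tessellation of the hyperbolic plane. The potential is i.i.d., with a density bounded above and below on a compact interval. The result is derived from a criterion for nonamenable unimodular transitive graphs, in which the spectral gap of the Bernoulli shift replaces the recursion available on trees. If such a graph has nearly minimal spectral radius, the disorder is weak, and the girth is large in terms of the disorder, we show that absolutely continuous spectrum fills all but a small proportion of the Kesten-McKay interval. This holds for every $U(1)$-color that is a factor of i.i.d.\ independent of the potential. Finally, without colors, every nonamenable unimodular transitive graph of degree $d$ with adjacency operator $A$ has continuous spectrum whenever the oscillation of the potential is less than $d-\|A\|$.
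\end{abstract}

\section{Introduction}

A regular graph with few short circles has a spectral measure close to the Kesten-McKay distribution. Gong, Li and Liu \cite{GLL} use Chebyshev polynomials and non-backtracking walks to show that this remains true after the edges are colored by arbitrary unitary matrices, and that the limit is the semicircle distribution when the degree grows; see also \cite{Ma}. Both limits have a density. However, closeness to a density, even in every Wasserstein distance, does not tell whether the states of the graph are extended or localized. The standard form of this question concerns the \emph{Anderson model}
\begin{equation}\label{eq:H}
H=A^\sigma+\lambda\xi ,
\end{equation}
where $A^\sigma$ is the colored adjacency operator of an infinite graph, $\xi$ is an i.i.d.\ potential and $\lambda>0$. Does $H$ have absolutely continuous spectrum when $\lambda$ is small?

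For the regular tree, Klein \cite{Klein} shows that it does. Other proofs are given in \cite{ASW,FHS}. Aizenman and Warzel \cite{AW,AWedge} discover that resonances produce absolutely continuous spectrum on the tree even at the edge of the spectrum. There are extensions to trees of finite cone type \cite{KLW}, to the Bethe strip \cite{KS}, and to antitrees, whose degrees are unbounded \cite{Sadel}. For finite graphs that converge to a tree, see \cite{AS}, and for random regular graphs, see \cite{OpenAI}. The proofs on trees use that deleting a vertex leaves independent branches. We know of no earlier proof of absolutely continuous spectrum on a one-ended nonamenable Cayley graph, for example that of a surface group. For hyperbolic lattices, a delocalized phase is observed numerically in \cite{CMB}.

In this paper, we prove delocalization on such graphs. Throughout, $G$ is a nonamenable unimodular transitive graph of degree $d=q+1$ with root $o$ and adjacency operator $A$, and $\xi_x$ has a density on $[-1,1]$ that is bounded above and below. Put
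\begin{equation}\label{eq:theta}
\theta(G):=\limsup_{n\to\infty}\|A^n\delta_o\|_{\ell^{3/2}}^{1/n}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that if
\begin{equation}\label{eq:condition}
\|A\|^2\,(\|A\|+2\lambda)<\theta(G)^3,
\end{equation}
then $A+\lambda\xi$ almost surely has absolutely continuous spectrum in every neighborhood of the spectral edge $\|A\|+\lambda$. Condition \eqref{eq:condition} holds for small $\lambda$ on \emph{every} Cayley graph of a non-elementary hyperbolic group, on \emph{every} regular tessellation of the hyperbolic plane, on the products of these graphs with $\mathbb{Z}^k$, and whenever $\|A\|<d^{2/3}$ (Corollary \ref{cor:hyperbolic}).

In two regimes parallel to those of \cite{GLL}, we locate much more of the absolutely continuous spectrum. If $\|A\|$ is close to $2\sqrt q$, the disorder is weak, and the girth is large in terms of the disorder, then it covers most of $[-2\sqrt q,2\sqrt q]$. This is uniform over all $U(1)$-colors that are factors of i.i.d.\ independent of $\xi$ (Theorem \ref{thm:girth}). If there is no color and both $\|A\|$ and $\lambda$ are of order $\sqrt d$, then it covers all but a proportion $O(1/\log d)$ of the spectrum, whatever the girth (Theorem \ref{thm:degree}). In Section \ref{sec:continuous} we drop \eqref{eq:condition} and show that $A+\lambda\xi$ has continuous spectrum as soon as $\|A\|+2\lambda<d$. Thus nonamenability alone excludes complete localization at weak disorder. This has a consequence for eigenvectors on finite transitive expanders (Corollary \ref{cor:expander}).

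The resonance mechanism is that of Aizenman and Warzel \cite{AW}. At an energy without absolutely continuous spectrum, the potential at a distant vertex can be tuned so that the resolvent column at $o$ becomes atypically large. They use the tree structure to show that such resonances are frequent and sufficiently independent. We replace this step by the correlation bound for factors of i.i.d.\ \cite{LN}, which we use in two ways. It confines the norm of a resolvent column to a bounded multiple of its median. It also shows that a rare event at a random distant vertex hardly changes the law of that norm. The two facts together give an upper bound on the resolvent (Theorem \ref{thm:criterion}). In Section \ref{sec:ac} we contradict this bound by subharmonicity in the energy, in the spirit of the energy averaging in \cite{ASW}.

We do not show that the spectrum is purely absolutely continuous on any interval. The potential is needed in our proofs, and we treat only colors of rank one.

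\section{Preliminaries}
\subsection{Graphs, Colors and Potentials}

Let $G$ be an infinite connected simple graph of degree $d=q+1$ with vertex set $V$ and directed edge set $\vec E$. We fix a transitive group $\Gamma$ of automorphisms that is \emph{unimodular}. This means that the mass transport principle
\begin{equation}\label{eq:mtp}
\sum_{w\in V}\varphi(o,w)=\sum_{w\in V}\varphi(w,o)
\end{equation}
holds for every $\Gamma$-invariant $\varphi:V^2\to[0,\infty]$. Examples are Cayley graphs, transitive actions with finite stabilizers, and local limits of finite transitive graphs, see \cite{AL,LP}. We write $P=A/d$ and $\rho=\|P\|$, and we assume that $G$ is \emph{nonamenable}, i.e., $\rho<1$. Norms without subscript are $\ell^2$ norms or operator norms on $\ell^2(V)$, and $|B|$ is the Lebesgue measure of $B\subset\mathbb{R}$.

\begin{definition}\label{def:model}
The \emph{potential} $(\xi_x)_{x\in V}$ is i.i.d., with a density that vanishes outside $[-1,1]$ and lies between $1/\kappa$ and $\kappa$ on $[-1,1]$. Let $(\xi'_x)_{x\in V}$ be i.i.d.\ labels independent of $\xi$. An \emph{admissible color} is a map $\sigma:\vec E\to U(1)$ with $\sigma(\overline e)=\sigma(e)^{-1}$ that is a $\Gamma$-equivariant measurable function of $\xi'$. The operator $A^\sigma$ has entry $\sigma(e)$ at $(x,y)$ if $e$ is the edge from $x$ to $y$, and $H$ is given by \eqref{eq:H}.
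\end{definition}

\begin{remark}
The trivial color, all $\Gamma$-invariant colors, i.i.d.\ signs and i.i.d.\ uniform phases are admissible. Since $\|A^\sigma\|\le\|A\|$, the spectrum of $H$ lies in
$$I:=[-E_+,E_+],\qquad E_+:=\|A\|+\lambda .$$
\end{remark}

A \emph{kernel} is a $\Gamma$-invariant stochastic matrix $\nu$ on $V$ with finitely supported rows. One example comes from the matrix $A_n$ that counts non-backtracking walks of length $n$. By \cite[Lemmas 2.2 and 2.3]{GLL}, which go back to Friedman \cite{Friedman},
$$A_n=q^{n/2}(X_n-q^{-1}X_{n-2})(q^{-1/2}A),\qquad X_n(y+y^{-1})=\sum_{j=0}^n y^{n-2j}.$$
Hence, if $\|A\|\le q^b+q^{1-b}$ with $0<b\le1/2$, then
\begin{equation}\label{eq:nbw}
\nu_n:=\frac{A_n}{(q+1)q^{n-1}}\quad\text{satisfies}\quad\|\nu_n\|\le2(n+1)q^{-bn}.
\end{equation}

\subsection{Factors of I.I.D.}

A \emph{factor} is a family $(F_x)_{x\in V}$ of real random variables that is a $\Gamma$-equivariant measurable function of $(\xi,\xi')$. The next lemma expresses the spectral gap of the Bernoulli shift, see Lyons and Nazarov \cite{LN}. A proof is included in Appendix \ref{app:mixing}.

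\begin{lemma}\label{lem:mixing}
For every square-integrable factor $F$ and every kernel $\nu$,
$$\Var\Big(\sum_x\nu(o,x)F_x\Big)\le\|\nu\|^2\Var(F_o).$$
\end{lemma}

Taking $\nu=P$ shows that every $\Gamma$-invariant event has probability $0$ or $1$.

\subsection{Resolvents and Singular Energies}

Let $R(x,y;z)$ be the entries of $(H-z)^{-1}$. For $z=E+i\eta$ with $\eta>0$, write
$$\psi_x=R(\cdot,x;z),\qquad g_x=R(x,x;z),$$
and define $s_x,u_x,a_{xy},b_{xy}$ by
\begin{equation}\label{eq:rankone}
g_x=\frac1{\lambda\xi_x-s_x},\quad \psi_x=g_xu_x,\quad R(x,y;z)=g_xa_{xy},\quad \psi_y=b_{xy}+g_xa_{xy}u_x .
\end{equation}
By the Schur complement formula, \emph{none of $s_x,u_x,a_{xy},b_{xy}$ depends on $\xi_x$}. Here $b_{xy}$ is column $y$ of the resolvent after $x$ is deleted, and $b_{xx}=0$.

\begin{definition}
An energy $E\in I$ is \emph{regular} if almost surely all limits $R(x,y;E):=\lim_{\eta\downarrow0}R(x,y;E+i\eta)$ exist, every finite principal submatrix of $R(\cdot,\cdot;E)$ is invertible, and
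$$m(E):=\EE\sum_{y:\,\dist(o,y)\le1}\big|\log|R(o,y;E)|\big|<\infty .$$
A regular energy is \emph{singular} if $\im R(o,o;E)=0$ almost surely. We denote by $\cS$ the set of singular energies and by $\cA$ the set of the remaining regular energies.
\end{definition}

Almost every $E\in I$ is regular by Lemma \ref{lem:harmonic} below. At a regular energy, the quantities in \eqref{eq:rankone} have entrywise limits as $\eta\downarrow0$. At a singular energy, the matrix $R(\cdot,\cdot;E)$ is Hermitian, because its imaginary part is positive semidefinite with zero diagonal.

For $E\in\cA$, the invariant event that $\im R(x,x;E)>0$ for some $x$ has probability one. Recall that $\pi^{-1}\im R(x,x;E)$ is the density of the absolutely continuous part of the spectral measure at $x$. By Fubini's theorem, $\cA$ is therefore almost surely an \emph{essential support of the absolutely continuous spectrum}. That is, $H$ has absolutely continuous spectrum in a Borel set $B$ if and only if $|B\cap\cA|>0$.

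\begin{definition}
Let $E\in\cS$. A vertex $x$ is \emph{tunable} if the limit $s_x(E)$ lies in $[-\lambda,\lambda]$. We denote this event by $T_x$ and put $p(E)=\PP(T_o)$.
\end{definition}

\subsection{Harmonic Measure}

The substitution $z=\frac{E_+}2(\zeta+\zeta^{-1})$ maps the unit disc onto the complement of $I$ in the Riemann sphere. For $z\notin I$, let $\omega_z$ be the image on $I$ of the Poisson measure of $\zeta$ on the unit circle. This is the harmonic measure of the complement of $I$, and it is equivalent to Lebesgue measure on $I$. It tends weakly to $\delta_{E_+}$ as $z\downarrow E_+$. For $\im z>0$ it dominates, on $I$, the Poisson measure of the upper half-plane. The following consequences of Hardy space theory are proved in Appendix \ref{app:harmonic}.

\begin{lemma}\label{lem:harmonic}
Let $z\notin I$. Let $\mu$ be a complex measure on $I$ of total variation $\|\mu\|$, let $F(w)=\int(t-w)^{-1}d\mu(t)$, and put $F^*(E)=\max_\pm|F(E\pm i0)|$. Then
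\begin{equation}\label{eq:hardy}
\log|F(z)|\le\int\log F^*\,d\omega_z,\qquad \int (F^*)^{1/4}d\omega_z\le C\|\mu\|^{1/4}.
\end{equation}
Moreover, almost every $E\in I$ is regular, and $\int m\,d\omega_z\le C$. The constant $C$ depends only on $d$, $\lambda$ and a lower bound for $\dist(z,I)$.
\end{lemma}

\section{Resonances at singular energies}\label{sec:criterion}

In this section, we show that the resolvent must decay fast at a singular energy with $p(E)>0$. The color is any admissible one.

\subsection{A Criterion}

\begin{theorem}\label{thm:criterion}
Let $E\in\cS$, and suppose that $p(E)\ge p_0>0$, $m(E)\le M$ and $\rho\le\rho_0<1$. Let $\alpha>0$. Suppose that a kernel $\nu$ and a number $t\in(0,1]$ satisfy
\begin{equation}\label{eq:tunnel}
\sum_x\nu(o,x)\,\PP\big(|R(o,x;E)|\ge t\big)\ge\alpha .
\end{equation}
Then the following hold.
\begin{itemize}
\item[(i)] $t\le C\|\nu\|^2$, where $C$ depends only on $\lambda,\kappa,\rho_0,p_0,M,\alpha$.
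\item[(ii)] If $R(\cdot,o;E)\in\ell^2(V)$ almost surely, then $t\le C'\max_x\nu(o,x)$, where $C'$ does not depend on $\nu$ or $t$.
\end{itemize}
\end{theorem}

\begin{remark}
On the tree, take $\nu=\nu_n$ as in \eqref{eq:nbw}. Then (i) says that the resolvent typically decays at least like $n^2q^{-n}$. This is the Lyapunov exponent criterion of \cite{AW}.
\end{remark}

\subsection{Comparison of Resolvent Columns}

The first lemma says that the two terms in the last formula of \eqref{eq:rankone} rarely cancel.

\begin{lemma}\label{lem:cancel}
Fix $z$ with $\im z>0$, vertices $x,y$, a bounded operator $Q$ on $\ell^2(V)$, and all random variables except $\xi_x$. Let $0<\varepsilon\le1/2$ and $r>0$. The set of values of $\xi_x$ for which
$$|\lambda\xi_x-s_x|\le r\quad\text{and}\quad\|Q\psi_y\|<\varepsilon|a_{xy}|\,\|Q\psi_x\|$$
has diameter at most $4\varepsilon r/\lambda$.
\end{lemma}

\begin{proof}
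Put $w=\lambda\xi_x-s_x$, $b=Qb_{xy}$ and $c=a_{xy}Qu_x$. The second condition reads $\|wb+c\|<\varepsilon\|c\|$. If it has a solution with $|w|\le r$, then $r\|b\|\ge\|c\|/2>0$. Two solutions satisfy $|w-w'|\,\|b\|\le2\varepsilon\|c\|$, so $|w-w'|\le4\varepsilon r$.
\end{proof}

\begin{lemma}\label{lem:harnack}
Let $E$ be regular with $m(E)\le M$, and let $z=E+i\eta$. For adjacent vertices $x,y$, a deterministic bounded operator $Q$, and $0<\varepsilon\le1/4$,
$$\limsup_{\eta\downarrow0}\PP\big(\|Q\psi_y\|<\varepsilon\|Q\psi_x\|\big)\le\frac{C}{\log(1/\varepsilon)},$$
where $C$ depends only on $\lambda,\kappa,M$.
\end{lemma}

\begin{proof}
The event $\{|a_{xy}|\ge\varepsilon^{1/2},\ |s_x|\le\varepsilon^{-1/4}\}$ does not depend on $\xi_x$. At $\eta=0$ we have $\EE\big|\log|a_{xy}|\big|\le M$ and $\EE\log^+|s_x|\le M+\log(1+\lambda)$. By Markov's inequality, the complementary event has probability at most $C/\log(1/\varepsilon)$ in the limit $\eta\downarrow0$. On the event itself, apply Lemma \ref{lem:cancel} with $\varepsilon^{1/2}$ in place of $\varepsilon$ and $r=\lambda+\varepsilon^{-1/4}$. It bounds the conditional probability by $4\kappa\varepsilon^{1/2}r/\lambda\le C\varepsilon^{1/4}$.
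\end{proof}

The norm $\|\psi_o\|$ may diverge as $\eta\downarrow0$. Nonamenability forces it to stay comparable to a deterministic quantity.

\begin{lemma}\label{lem:tight}
Let $E$ be regular with $m(E)\le M$, let $\rho\le\rho_0<1$, and let $W=W(\eta)$ be the smallest median of $\|\psi_o\|$ at $z=E+i\eta$. For every $\gamma>0$ there is $L$, depending only on $\gamma,\lambda,\kappa,M,\rho_0$, such that
$$\PP\big(W/L\le\|\psi_o\|\le LW\big)\ge1-\gamma\qquad\text{for all small }\eta.$$
\end{lemma}

\begin{proof}
Let $S\subset V$ be a random set whose indicator $F$ is a factor, with $\PP(o\in S)=\pi\le1/2$. By Lemma \ref{lem:mixing} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:expand}
\sum_yP(o,y)\PP(o\in S,\ y\notin S)=\pi(1-\pi)-\operatorname{Cov}\big(F_o,(PF)_o\big)\ge\frac{1-\rho_0}2\,\pi .
\end{equation}
Put $Z_x=\log(\|\psi_x\|/W)$. Fix $u\ge2$ and let $\pi_k=\PP(Z_o>ku)$ for $k\ge0$, so that $\pi_k\le1/2$. By Lemma \ref{lem:harnack}, $\PP(|Z_x-Z_y|>u)\le C/u$ for adjacent $x,y$ and small $\eta$. Applying \eqref{eq:expand} to $S=\{x:Z_x>(k+1)u\}$ gives
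$$\frac{1-\rho_0}2\,\pi_{k+1}\le\pi_k-\pi_{k+1}+\frac Cu .$$
Summing over $0\le k<K$ yields $(1-\rho_0)\pi_K\le1/K+2C/u$. The same argument applies to $-Z$. Take $K$ and $u$ large and $L=e^{Ku}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
In Steps 1 to 3, constants depend only on $\lambda,\kappa,\rho_0,p_0,M,\alpha$.

\emph{Step 1: moving to a tunable vertex.} Let $D_x=\sum_yP^k(x,y)\one_{T_y}$. Its mean is $p(E)$, and its variance is at most $\rho_0^{2k}p(E)$ by Lemma \ref{lem:mixing}. Hence $\PP(D_x<p_0/2)\le4\rho_0^{2k}/p_0$. Fix $k$ such that this is at most $\alpha/4$. By \eqref{eq:tunnel},
$$\sum_{x,y}\nu(o,x)P^k(x,y)\,\PP\big(T_y,\ |R(o,x;E)|\ge t\big)\ge\frac{3\alpha p_0}8 .$$
Apply Lemma \ref{lem:harnack} along a path, with $Q$ the projection onto $\delta_o$, and let $\eta\downarrow0$. For $\dist(x,y)\le k$ we get
$$\PP\big(|R(o,y;E)|<\varepsilon^k|R(o,x;E)|\big)\le\frac{Ck}{\log(1/\varepsilon)} .$$
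Fix $\varepsilon$ such that this is at most $\beta:=\alpha p_0/8$. Put $c_0=\varepsilon^k$ and $\nu'=\nu P^k$. Since $R(\cdot,\cdot;E)$ is Hermitian,
\begin{equation}\label{eq:step1}
\sum_y\nu'(o,y)\,\PP\big(T_y,\ |R(y,o;E)|\ge c_0t\big)\ge2\beta .
\end{equation}
Notice that $\|\nu'\|\le\|\nu\|$ and $\max_y\nu'(o,y)\le\max_x\nu(o,x)$.

\emph{Step 2: creating a resonance.} Put
$$\delta=128\,\kappa^3\lambda\beta^{-2}\|\nu\|^2 .$$
If $\delta>\lambda$, then $\|\nu\|$ is bounded below, and (i) follows from $t\le1$. Assume therefore $\delta\le\lambda$. We work at $z=E+i\eta$ and consider the events
$$B_y=\big\{\dist(s_y,[-\lambda,\lambda])\le\delta/2,\ \ |a_{yo}|\ge ct,\ \ \|u_y\|\ge cW\big\}.$$
By Lemma \ref{lem:tight} and the bound $m(E)\le M$, there is a constant $L$ such that each of the events $\{\|\psi_y\|<W/L\}$ and $\{|R(y,y;E)|\ge L\}$ has probability at most $\beta/4$ for small $\eta$. Choose $c=\min\{c_0/L,1/L^2\}$. The quantities $s_y$, $a_{yo}$, $g_y$ converge almost surely as $\eta\downarrow0$, so \eqref{eq:step1} implies
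\begin{equation}\label{eq:By}
\sum_y\nu'(o,y)\PP(B_y)\ge\beta\qquad\text{for all small }\eta .
\end{equation}
Define
$$F_y=\{|g_y|\ge1/\delta\},\qquad U=\Big\{\|\psi_o\|\ge\frac{c^2t}{16\delta}\,W\Big\}.$$
The event $B_y$ does not depend on $\xi_y$. Condition on all other variables, and suppose that $B_y$ holds. The values $\xi_y\in[-1,1]$ with $|\lambda\xi_y-s_y|\le\delta$ contain an interval of length $\delta/(2\lambda)$, and $F_y$ holds for them. By Lemma \ref{lem:cancel} with $\varepsilon=1/16$ and $r=\delta$, all these values outside a set of length $\delta/(4\lambda)$ satisfy
$$\|\psi_o\|\ge\frac1{16}|a_{yo}|\,|g_y|\,\|u_y\|\ge\frac{c^2tW}{16\delta}.$$
Together with \eqref{eq:By}, this gives
\begin{equation}\label{eq:lower}
\sum_y\nu'(o,y)\PP(U\cap F_y)\ge\frac{\beta\delta}{4\kappa\lambda}.
\end{equation}

\emph{Step 3: decorrelation.} The family $(\one_{F_y})$ is a factor, and $\PP(F_o)\le2\kappa\delta/\lambda$ by \eqref{eq:rankone}. By Lemma \ref{lem:mixing},
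\begin{equation}\label{eq:upper}
\EE\Big[\one_U\sum_y\nu'(o,y)\one_{F_y}\Big]\le\PP(U)\PP(F_o)+\|\nu\|\,\PP(F_o)^{1/2}\le\frac{2\kappa\delta}\lambda\PP(U)+\frac{\beta\delta}{8\kappa\lambda},
\end{equation}
where the last term comes from the choice of $\delta$. Comparing \eqref{eq:lower} and \eqref{eq:upper} shows that $\PP(U)\ge\beta/(16\kappa^2)$ for all small $\eta$. By Lemma \ref{lem:tight}, the ratio $c^2t/(16\delta)$ is then bounded by a constant. This proves (i).

\emph{Step 4: the square-summable case.} We now work at $\eta=0$ and allow constants to depend on everything except $\nu$ and $t$. Choose $L\ge1$ such that, for each $y$, the three quantities $\|\psi_o\|$, $\|\psi_y\|$, $1/|g_y|$ are all at most $L$ with probability at least $1-\beta$. By \eqref{eq:step1} and \eqref{eq:rankone}, the events
$$B'_y=T_y\cap\big\{c_0t/L\le|a_{yo}|\le L^2,\ \|u_y\|\le L^2,\ \|b_{yo}\|\le2L^3\big\}$$
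satisfy $\sum_y\nu'(o,y)\PP(B'_y)\ge\beta$. The event $B'_y$ does not depend on $\xi_y$. On it, put $\delta_y=\lambda|a_{yo}|/L^2\le\lambda$. With conditional probability at least $\delta_y/(2\kappa\lambda)\ge c_0t/(2\kappa L^3)$ we have $\delta_y/2\le|\lambda\xi_y-s_y|\le\delta_y$, and then
\begin{equation}\label{eq:peak}
|\psi_o(y)|\ge L^2/\lambda,\qquad\|\psi_o\|\le2L^3+2L^4/\lambda .
\end{equation}
The number of vertices $y$ satisfying \eqref{eq:peak} is bounded by a deterministic constant. Taking its expectation gives $t\sum_y\PP(B'_y)\le C$. Since $\sum_y\PP(B'_y)\ge\beta/\max_x\nu(o,x)$, this proves (ii).
\end{proof}

\subsection{Tunable Vertices}

The hypothesis on $p(E)$ follows from the existence of an approximate eigenvector of $A^\sigma$.

\begin{lemma}\label{lem:tunable}
Let $E\in\cS$, $0<\tau<1$, and let $\Lambda\subset V$ be finite. Suppose that for every value of $\sigma$ there is a unit vector $\phi$ with $\|(A^\sigma-E)\phi\|\le(1-\tau)\lambda$ such that $\Lambda$ contains the support of $\phi$ and all its neighbors. Then
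$$p(E)\ge|\Lambda|^{-1}(\tau/\kappa)^{|\Lambda|}.$$
In particular, for the trivial color, $p(E)>0$ whenever $E\in\cS$ and $\dist(E,\spec A)<\lambda$.
\end{lemma}

\begin{proof}
By the Schur complement formula, the inverse of the principal submatrix of $R(\cdot,\cdot;E)$ on $\Lambda$ equals $K(\xi_\Lambda)$, where $K(v)=K_0+\lambda\operatorname{diag}(v)$ and $K_0$ is Hermitian and does not depend on $\xi_\Lambda$. The contribution of $V\setminus\Lambda$ to $K_0$ annihilates $\phi$, so $K_0\phi=(A^\sigma-E)\phi$. Hence some eigenvalue of $K_0$, say the $j$-th, has modulus at most $(1-\tau)\lambda$.

Choose $v^+$ uniformly in $(1-\tau,1)^\Lambda$ and $v^-$ uniformly in $(-1,-1+\tau)^\Lambda$, independently of each other and of everything else. The $j$-th eigenvalue of $K(v^+)$ is positive and that of $K(v^-)$ is negative. Move from $v^-$ to $v^+$ one coordinate at a time, in a fixed order. Then $\det K$ vanishes on one of these $|\Lambda|$ segments.

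The initial point of each segment, completed by the variables outside $\Lambda$ and by $\sigma$, is a configuration whose law has density at most $(\kappa/\tau)^{|\Lambda|}$ with respect to $\PP$. Along the segment that changes $v_x$, the determinant is almost surely a nonzero multiple of $\lambda v_x-s_x(E)$. If it vanishes there, then $x$ is tunable in that configuration. A union bound gives $1\le|\Lambda|(\kappa/\tau)^{|\Lambda|}p(E)$.
\end{proof}

\section{Absolutely continuous spectrum}\label{sec:ac}

\subsection{From the Resolvent Set to the Spectrum}

Lower bounds on the resolvent are easy to obtain away from $I$. The next lemma transfers them to $I$. Its first step is an analogue of Schramm's lemma in percolation, see \cite{Kozma}.

\begin{lemma}\label{lem:transfer}
Let $z\notin I$, let $\nu$ be a kernel, and let $N\ge\|\nu\|$ and $0<s<N$. Suppose that $|R(o,x;z)|\ge t>0$ almost surely whenever $\nu(o,x)>0$. Let $B\subset\cS$ be a Borel set of energies at which $\sum_x\nu(o,x)\PP(|R(o,x;E)|\ge s)\le\alpha$. Then
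$$(1-\alpha)\,\omega_z(B)\log(N/s)\le\log(N/t)+C,$$
where $C$ depends only on $d$, $\lambda$ and a lower bound for $\dist(z,I)$.
\end{lemma}

\begin{proof}
Let $\mu_{ox}$ be the complex spectral measure with Stieltjes transform $R(o,x;\cdot)$. It is the weak limit of the measures with densities $\frac\eta\pi\sum_wR(o,w)\overline{R(x,w)}$, where the resolvent is taken at $E+i\eta$. By \eqref{eq:mtp},
$$\EE\sum_{x,w}\nu(o,x)|R(o,w)||R(x,w)|=\EE\sum_{y,x}\nu(y,x)|R(y,o)||R(x,o)|\le\|\nu\|\,\EE\|\psi_o\|^2 .$$
Since $\frac\eta\pi\int_{\mathbb{R}}\|\psi_o\|^2dE=1$, Fatou's lemma gives
\begin{equation}\label{eq:schramm}
\sum_x\nu(o,x)\,\EE\|\mu_{ox}\|\le\|\nu\|\le N .
\end{equation}
Choose $x$ with law $\nu(o,\cdot)$ and $E$ with law $\omega_z$, independently of each other and of $H$. Let $Y=\log\big(\max_\pm|R(o,x;E\pm i0)|/N\big)$. By \eqref{eq:hardy} and \eqref{eq:schramm}, the mean of $Y$ is at least $\log(t/N)$, and the mean of $Y^+\le4e^{Y/4}$ is at most $C$. So the mean of $Y^-$ is at most $\log(N/t)+C$. For $E\in B$ the two boundary values agree, and $Y^-\ge\log(N/s)$ with conditional probability at least $1-\alpha$.
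\end{proof}

\begin{proposition}\label{prop:measure}
Let $z\notin I$, $f\ge0$, $p_0>0$, $\varepsilon>0$ and $\rho\le\rho_0<1$. Suppose that $\|\nu\|\le N$, and that $|R(o,x;z)|\ge N^{1+f}$ almost surely whenever $\nu(o,x)>0$. If $N\le N_0$, then
$$\omega_z\big(\{E\in\cS:\ p(E)\ge p_0\}\big)\le f+\varepsilon .$$
Here $N_0>0$ depends only on $d,\lambda,\kappa,\rho_0,p_0,\varepsilon$ and a lower bound for $\dist(z,I)$.
\end{proposition}

\begin{proof}
We may assume $f,\varepsilon\le1$. By Lemma \ref{lem:harmonic}, choose $M$ with $\omega_z(m>M)\le\varepsilon/3$. Let $\alpha=\varepsilon/3$, and let $C_1$ be the constant in Theorem \ref{thm:criterion}(i). For small $N$, the number $s=2C_1N^2$ satisfies $C_1\|\nu\|^2<s<N<1$. So \eqref{eq:tunnel} fails with $s$ in place of $t$ at every point of $B=\{E\in\cS:p(E)\ge p_0,\ m(E)\le M\}$. Lemma \ref{lem:transfer} gives
$$(1-\alpha)\,\omega_z(B)\big(\log(1/N)-\log(2C_1)\big)\le f\log(1/N)+C .$$
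Thus $\omega_z(B)\le f+2\varepsilon/3$ when $N$ is small.
\end{proof}

For the trivial color, put $\Sigma=\spec A+[-\lambda,\lambda]$. This set contains the spectrum of $H$. It also contains $[E_+-2\lambda,E_+]$, because $\|A\|\in\spec A$. By Lemma \ref{lem:tunable}, $p>0$ almost everywhere on $\cS\cap\Sigma$. Consequently, if for fixed $z$ and $f$ the hypotheses of Proposition \ref{prop:measure} hold with arbitrarily small $N$, then
\begin{equation}\label{eq:limit}
\omega_z(\Sigma\setminus\cA)\le f .
\end{equation}
Still for the trivial color, let $z>E_+$ and $D=z-\lambda\xi$. The series $(z-H)^{-1}=\sum_nD^{-1}(AD^{-1})^n$ converges and has nonnegative entries. Hence, for every $n$,
\begin{equation}\label{eq:positive}
|R(o,x;z)|\ge\frac{A^n(o,x)}{(z+\lambda)^{n+1}} .
\end{equation}

\subsection{Hyperbolic Lattices and the Spectral Edge}

\begin{theorem}\label{thm:main}
Let $G$ be a nonamenable unimodular transitive graph, let $\xi$ be as in Definition \ref{def:model}, and suppose that $\lambda>0$ satisfies $\|A\|^2(\|A\|+2\lambda)<\theta(G)^3$. Then almost surely, for every $\varepsilon>0$, the operator $A+\lambda\xi$ has absolutely continuous spectrum in $(E_+-\varepsilon,E_+)$.
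\end{theorem}

\begin{proof}
Choose $z_1>E_+$ and $\theta_1<\theta(G)$ with $\theta_1^3>\|A\|^2(z_1+\lambda)$. For $n\ge1$ and $a\in\{1,2,4,\dots\}$, let $\ell$ be the number of vertices $x$ with $a\le A^n(o,x)<2a$. When $\ell>0$, define
\begin{equation}\label{eq:level}
\nu(x,y)=\frac1\ell\,\one\{a\le A^n(x,y)<2a\},\qquad t=\frac a{(z_1+\lambda)^{n+1}} .
\end{equation}
Then $\nu$ is a symmetric kernel, and $t\le1$ because $a\le\|A\|^n$. By \eqref{eq:positive}, $|R(o,x;z)|\ge t$ whenever $\nu(o,x)>0$ and $E_+<z\le z_1$. Since $\nu\le A^n/(a\ell)$ entrywise and $a\ell\le d^n$,
$$\|\nu\|\le N:=\frac{\|A\|^n}{a\ell},\qquad N\ge d^{-n}.$$

Only $O(n)$ values of $a$ occur. By \eqref{eq:theta}, for infinitely many $n$ we can therefore choose $a$ with $a^{3/2}\ell\ge\theta_1^{3n/2}$. For large such $n$,
$$\frac t{N^2}=\frac{a^3\ell^2}{\|A\|^{2n}(z_1+\lambda)^{n+1}}\ge e^{cn},$$
with a fixed $c\in(0,\log d)$. It follows that $N\to0$ and that $t\ge N^{1+f}$ for $f=1-c/\log d$. By \eqref{eq:limit}, $\omega_z(\Sigma\setminus\cA)\le f<1$ for all $z\in(E_+,z_1]$.

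Let $0<\varepsilon<2\lambda$ and $J=(E_+-\varepsilon,E_+)\subset\Sigma$. As $z\downarrow E_+$ we have $\omega_z(J)\to1$. Hence $|J\cap\cA|>0$.
\end{proof}

The hypothesis holds for small $\lambda$ exactly when $\theta(G)>\|A\|$. For hyperbolic groups, this inequality follows from the work of Gou\"ezel \cite{Gouezel}. We give the deduction in Appendix \ref{app:hyperbolic}.

\begin{lemma}\label{lem:hyperbolic}
Suppose that a non-elementary hyperbolic group acts transitively on $G$ with finite stabilizers. Then $\theta(G)>\|A\|$. The same inequality holds for the Cartesian product of $G$ with any connected unimodular transitive graph of finite degree.
\end{lemma}

\begin{corollary}\label{cor:hyperbolic}
For each of the following graphs there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and every potential as in Definition \ref{def:model}, the operator $A+\lambda\xi$ almost surely has absolutely continuous spectrum:
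\begin{itemize}
\item[(i)] any Cayley graph of a non-elementary hyperbolic group with respect to a finite generating set;
\item[(ii)] the tessellation of the hyperbolic plane by regular $k$-gons, $d$ at each vertex, for any $k,d$ with $(k-2)(d-2)>4$;
\item[(iii)] the Cartesian product of a graph in (i) or (ii) with any Cayley graph of finite degree, for example the product of a regular tree of degree at least $3$ with $\mathbb{Z}$;
\item[(iv)] any unimodular transitive graph with $\|A\|<d^{2/3}$.
\end{itemize}
\end{corollary}

\begin{proof}
Cases (i) to (iii) follow from Lemma \ref{lem:hyperbolic}. In (ii) we use the symmetry group of the tessellation, which is a cocompact triangle group. For (iv), the entries of $A^n\delta_o$ are nonnegative integers with sum $d^n$, so $\theta(G)\ge d^{2/3}$.
\end{proof}

\subsection{Large Girth and Unitary Colors}

In the presence of a color, \eqref{eq:positive} is not available. On a graph of large girth, the color can be removed locally. Since the constants of Proposition \ref{prop:measure} are uniform, an estimate at a single finite distance is enough.

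\begin{theorem}\label{thm:girth}
Let $q\ge2$, $1/4<b\le1/2$, $\varepsilon>0$ and $J=[-2\sqrt q,2\sqrt q]$. There is $\lambda_0>0$ such that for every $\lambda\in(0,\lambda_0]$ and every $\kappa$ there is $g_0$ with the following property. Let $G$ be a $(q+1)$-regular unimodular transitive graph of girth at least $g_0$ with $\|A\|\le q^b+q^{1-b}$. Then, for every potential and every admissible color as in Definition \ref{def:model}, the essential support $\cA$ of the absolutely continuous spectrum of $A^\sigma+\lambda\xi$ satisfies
$$|J\setminus\cA|\le\Big(\frac1{2b}-1+\varepsilon\Big)|J| .$$
\end{theorem}

\begin{proof}
Notice that $J\subset I$, since $\|A\|\ge2\sqrt q$, and that $\rho\le\rho_0:=(q^b+q^{1-b})/(q+1)<1$. Put $\gamma=b\varepsilon/6$ and
$$f=\frac{1/2+2\gamma}b-1=\frac1{2b}-1+\frac\varepsilon3 .$$

We first choose $\lambda_0$. The resolvent at the root of the rooted $q$-ary tree solves $qh^2+zh+1=0$. It is continuous up to the real axis and has modulus $q^{-1/2}$ on $J$. Fix $\eta\in(0,1)$ so small that $|h(E_0+i\eta)|\ge q^{-1/2-\gamma/2}$ for all $E_0\in J$, and that the Poisson kernel $k_\eta(E)=\eta/(\pi(E^2+\eta^2))$ satisfies
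\begin{equation}\label{eq:poisson}
\int_J(1-k_\eta*\one_J)\,dE\le\varepsilon|J|/3 .
\end{equation}
A potential bounded by $\lambda$ changes $h$ by at most $\lambda/\eta^2$. Fix $\lambda_0\le1$ such that the perturbed value always has modulus at least $q^{-1/2-\gamma}$. On the regular tree, a resolvent entry at distance $n$ is, up to sign, the product of a diagonal entry and of $n$ such root values. So for every potential bounded by $\lambda_0$, and every $z=E_0+i\eta$ with $E_0\in J$, its modulus is at least $cq^{-(1/2+\gamma)n}$, where $c=c(q,\eta)>0$.

Now fix $\lambda\le\lambda_0$ and $\kappa$. If the ball of radius $r$ about $o$ induces a tree, then conjugation by a diagonal unitary makes $\sigma$ trivial on that ball. The spectrum of the regular tree is $J$. By compactness, there is $r_0$ such that each $E\in J$ has a unit approximate eigenvector on the tree, with error at most $\lambda/2$, supported in the ball of radius $r_0$. If the girth exceeds $2r_0+3$, Lemma \ref{lem:tunable} therefore gives $p\ge p_0$ on $\cS\cap J$, with $p_0=p_0(q,\lambda,\kappa)>0$.

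Take $\nu=\nu_n$ and $N=2(n+1)q^{-bn}$ as in \eqref{eq:nbw}. Let $N_0$ be given by Proposition \ref{prop:measure}, with $\varepsilon/3$ in place of $\varepsilon$. Fix $n$ so large that
$$N\le N_0,\qquad cq^{-(1/2+\gamma)n}\ge2N^{1+f}.$$
Choose $r\ge n$ such that, for all $z\in J+i\eta$, the function $(\cdot-z)^{-1}$ is within $N^{1+f}/2$ of a polynomial of degree $r$ on $[-d-1,d+1]$. Such a polynomial in $H$, applied to $\delta_o$, depends only on the ball of radius $r$. If the girth exceeds $2r+1$, we may compare $H$ with the operator on the tree that has the same potential in this ball and zero potential outside. This gives $|R(o,x;z)|\ge N^{1+f}$ whenever $\nu_n(o,x)>0$.

Proposition \ref{prop:measure} now yields
$$\int_{\cS\cap J}k_\eta(E-E_0)\,dE\le\omega_{E_0+i\eta}(\cS\cap J)\le f+\varepsilon/3\qquad(E_0\in J).$$
Integrating over $E_0\in J$ and using \eqref{eq:poisson}, we obtain $|\cS\cap J|\le(f+2\varepsilon/3)|J|$.
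\end{proof}

\begin{remark}
For planar graphs, the bound on $\|A\|$ follows from the girth. By Euler's formula, a planar $d$-regular graph of girth $g$ has edge isoperimetric constant $\iota\ge d-2g/(g-2)$. Since $\|A\|^2\le d^2-\iota^2$, see \cite[Chapter 6]{LP}, we have $\|A\|\to2\sqrt q$ as $g\to\infty$. So $b$ may be taken arbitrarily close to $1/2$.
\end{remark}

\subsection{Growing Degree}

\begin{theorem}\label{thm:degree}
Let $G$ be a nonamenable unimodular transitive graph, let $\xi$ be as in Definition \ref{def:model}, and let $\lambda>0$. For $H=A+\lambda\xi$,
$$|\Sigma\setminus\cA|\le6E_+\left(\frac{\log(3E_+)}{\log(d/\|A\|)}-1\right).$$
In particular, if $\|A\|\le K\sqrt d$ and $\sqrt d/K\le\lambda\le K\sqrt d$, then $|\Sigma\setminus\cA|\le C_K|\Sigma|/\log d$.
\end{theorem}

\begin{proof}
Take $z=2E_+$, $\nu=P^n$ and $N=\rho^n$. By \eqref{eq:positive}, $|R(o,x;z)|\ge(3E_+)^{-n-1}$ whenever $\nu(o,x)>0$. Hence \eqref{eq:limit} holds for every $f>\log(3E_+)/\log(1/\rho)-1$. This threshold is positive, because $\|A\|\ge\sqrt d$. The point $z$ corresponds to $\zeta=2-\sqrt3$, whose Poisson kernel is at least $1/\sqrt3$. So the density of $\omega_z$ is at least $1/(\sqrt3\pi E_+)\ge1/(6E_+)$. The last assertion follows from $|\Sigma|\ge2\lambda$.
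\end{proof}

\section{General nonamenable graphs and expanders}\label{sec:continuous}

Without condition \eqref{eq:condition}, we can still exclude pure point spectrum, by the second part of Theorem \ref{thm:criterion}. On the regular tree, the range of $\lambda$ below is the one in \cite{AWedge}.

\begin{theorem}\label{thm:continuous}
Let $G$ be a unimodular transitive graph of degree $d$, let $\xi$ be as in Definition \ref{def:model}, and suppose that $\lambda>0$ satisfies $\|A\|+2\lambda<d$. Then almost surely, for every $\varepsilon>0$, the operator $A+\lambda\xi$ has continuous spectrum in $(E_+-\varepsilon,E_+)$.
\end{theorem}

\begin{proof}
Let $0<\varepsilon<2\lambda$ and $J=(E_+-\varepsilon,E_+)$. We may assume $|J\cap\cA|=0$, since otherwise there is nothing to prove. Then almost every $E\in J$ is singular and has $p(E)>0$. The norm $\|\psi_o\|$ increases as $\eta\downarrow0$. By Lemma \ref{lem:tight}, at a regular energy its limit is either almost surely finite or almost surely infinite. Let $J'$ be the set of $E\in J\cap\cS$ of the second kind.

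We claim that $|J'|>0$. Suppose not. Choose $z_1>E_+$ with $z_1+\lambda<d$. Since $\sum_xA^n(o,x)=d^n$, we can choose $a$ in \eqref{eq:level} such that $a\ell\ge d^n/(Cn)$. Then, for some $c>0$ and all large $n$,
$$t\ell\ge e^{cn},\qquad e^{cn}\le\ell\le d^n .$$
Fix $\alpha>0$ and put $s=n/\ell$. Since $\max_x\nu(o,x)=1/\ell$, Theorem \ref{thm:criterion}(ii) shows that almost every $E\in J$ satisfies $\sum_x\nu(o,x)\PP(|R(o,x;E)|\ge s)\le\alpha$ for all large $n$. Apply Lemma \ref{lem:transfer} with $N=1$, and let $n\to\infty$. By Fatou's lemma,
$$(1-\alpha)\,\omega_z(J)\le\limsup_{n\to\infty}\frac{\log(1/t)}{\log\ell}\le1-\frac c{\log d}\qquad(E_+<z\le z_1).$$
This is false when $\alpha$ is small and $z$ is close to $E_+$. The claim follows.

We conclude by the argument of Simon and Wolff \cite{SW}. Let $S$ be the set of $E\in J$ at which $s_o(E+i\eta)$ converges to a point of $[-\lambda,\lambda]$ and $\|u_o\|\to\infty$ as $\eta\downarrow0$. This random set does not depend on $\xi_o$, and $\EE|S|\ge\int_{J'}p(E)\,dE>0$. Let $\mu_v$ be the spectral measure at $o$ when $\xi_o=v\in\mathbb{R}$. Its Stieltjes transform is $1/(\lambda v-s_o)$, and the spectral averaging formula \cite{SW} reads
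$$\int_{\mathbb{R}}\mu_v(S)\,dv=|S|/\lambda .$$
If $|v|>1$, this transform has a finite real limit at each point of $S$, so $\mu_v(S)=0$. At an atom of $\mu_v$ of mass $w$, we have $\|u_o\|^2\to1/w$, so $S$ contains no atom. Therefore, with positive probability, the spectral measure at $o$ has a nonzero continuous part in $J$. The existence of continuous spectrum in $J$ is an invariant event, and so it has probability one.
\end{proof}

For finite graphs, this means that a fixed proportion of the mass of the eigenvectors lies on vanishingly small entries. No assumption on the girth is needed.

\begin{corollary}\label{cor:expander}
Let $G_n$ be finite connected simple vertex-transitive graphs of degree $d$ with vertex sets $V_n$, where $|V_n|\to\infty$. Suppose that they converge locally, which always holds along a subsequence, and that their second largest adjacency eigenvalues are at most $r$. Let $\xi$ be as in Definition \ref{def:model}, and let $\lambda>0$ satisfy $r+2\lambda<d$. Then there is $c>0$ such that, for every $\varepsilon>0$ and any orthonormal eigenbases $(\phi_j)$ of $A(G_n)+\lambda\xi$,
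$$\liminf_{n\to\infty}\ \EE\,\frac1{|V_n|}\sum_j\sum_{x\in V_n}|\phi_j(x)|^2\,\one\{|\phi_j(x)|\le\varepsilon\}\ge c .$$
\end{corollary}

\begin{proof}
The limit $G$ is transitive and unimodular. A finitely supported function on $G$ can be copied to $G_n$, where its projection onto the constants tends to zero. Hence $\|A\|\le r$, and Theorem \ref{thm:continuous} applies to $G$. Let $c>0$ be the expected mass of the continuous part of the spectral measure at $o$.

For $x\in V_n$, the sum $\sum_j|\phi_j(x)|^2\one\{|\phi_j(x)|>\varepsilon\}$ is at most the total mass of the atoms of size at least $\varepsilon^2$ in the spectral measure at $x$. This functional is upper semicontinuous under weak convergence on a compact interval, since at most $\varepsilon^{-2}$ atoms are involved. The spectral measure at $x$ converges in law to that of $G$ at $o$, because its moments are local. So the expected sum has upper limit at most $1-c$. Finally, $\sum_j|\phi_j(x)|^2=1$.
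\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:mixing}}\label{app:mixing}

\begin{proof}
Write the Hoeffding decomposition $F_x-\EE F_x=\sum_SF_{x,S}$. Here $S$ runs over the nonempty finite subsets of $V$, and $F_{x,S}$ depends only on the labels in $S$ and has mean zero in each of them. Terms with different $S$ are orthogonal. For every square-integrable factor, \eqref{eq:mtp} gives
$$\Var(F_o)=\sum_w\sum_{S\ni w}\frac1{|S|}\EE F_{o,S}^2=\sum_{S\ni o}\frac1{|S|}\EE\sum_xF_{x,S}^2 .$$
The factor $\nu F$ has components $(\nu F)_{\cdot,S}=\nu F_{\cdot,S}$. Apply the same identity to $\nu F$, and use $\|\nu F_{\cdot,S}\|\le\|\nu\|\,\|F_{\cdot,S}\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:harmonic}}\label{app:harmonic}

\begin{proof}
We use standard facts on the Hardy spaces $H^p$ of the disc, see \cite{Duren}. Writing the points of $I$ as $E_+\cos\vartheta$, we have
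$$F\Big(\frac{E_+}2(\zeta+\zeta^{-1})\Big)=-\frac{2\zeta}{E_+(1-\zeta^2)}\int\frac{1-\zeta^2}{1-2\zeta\cos\vartheta+\zeta^2}\,d\mu .$$
The integrand has positive real part and equals $1$ at $\zeta=0$. Splitting $\mu$ into four positive measures, the Kolmogorov-Smirnov inequality bounds the $H^{1/2}$ quasi-norm of the integral by $C\|\mu\|$. The prefactor also belongs to $H^{1/2}$. So the product lies in $H^{1/4}$, with quasi-norm at most $C\|\mu\|$. The Poisson kernel at $\zeta$ is bounded in terms of $d$, $\lambda$ and $\dist(z,I)$. This gives the second inequality in \eqref{eq:hardy}. The first is the Poisson-Jensen inequality in $H^{1/4}$.

Let $z_*=10(d+\lambda)^2$ and $\dist(o,y)\le1$. The Neumann series gives $|R(o,y;z_*)|\ge1/(2z_*^2)$. The integral of $\log^+|R(o,y;\cdot)|$ over the circle is bounded, by the $H^{1/4}$ estimate. The Poisson-Jensen inequality at $z_*$ then bounds the integral of $\big|\log|R(o,y;\cdot)|\big|$ as well. These bounds are deterministic, so $\int m\,d\omega_z\le C$.

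Each principal minor of the resolvent is a polynomial in $H^{1/4}$ functions and does not vanish identically. It therefore has finite nonzero nontangential limits almost everywhere. By Fubini's theorem, almost every energy is regular.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hyperbolic}}\label{app:hyperbolic}

\begin{proof}
Let the stabilizers have order $j$. The Cayley graph with generating set $\{\gamma:\gamma o\sim o\}$ has adjacency operator $A\otimes\mathbf{J}$, where $\mathbf{J}$ is the $j\times j$ matrix of ones. Passing to it multiplies both $\theta$ and $\|A\|$ by $j$. So we may assume that $G$ is a Cayley graph.

Put $r=\|A\|$ and $K_z=\sum_{n\ge0}z^{-n}A^n$ for $z\ge r$. We use two results of Gou\"ezel \cite{Gouezel} on finitely supported symmetric random walks that generate a non-elementary hyperbolic group. The first is the local limit theorem, $A^{2n}(o,o)\sim cr^{2n}n^{-3/2}$ with $c>0$. The second is the Ancona inequality at the spectral radius,
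\begin{equation}\label{eq:ancona}
K_r(x,w)\le CK_r(x,y)K_r(y,w)\qquad\text{for $y$ on a geodesic from $x$ to $w$.}
\end{equation}
The local limit theorem gives $K_r(o,o)<\infty$ and
\begin{equation}\label{eq:bubble}
\sum_xK_r(o,x)^2=\sum_n(n+1)r^{-n}A^n(o,o)=\infty .
\end{equation}
For $n\in\{2k,2k+1\}$ we have $r^{-n}A^n(o,x)\le r^{-2k}A^{2k}(o,o)$. By dominated convergence, $K_r(o,x)\to0$ as $|x|:=\dist(o,x)\to\infty$. Then \eqref{eq:ancona} yields $K_r(o,x)\le Ce^{-c|x|}$ for some $c>0$.

Decomposing a walk at its first visit to $y$ gives
$$K_z(x,y)K_z(y,w)\le K_r(o,o)K_z(x,w).$$
Given $k$, choose $z>r$ so close to $r$ that $K_z\ge K_r/2$ at distances at most $k$. Cut a geodesic from $o$ to $x$ into pieces of length at most $k$, and apply the last inequality and \eqref{eq:ancona}. We obtain
$$K_z(o,x)\ge C_1^{-1-|x|/k}K_r(o,x),$$
with $C_1\ge1$ independent of $k$. For $k$ large, the exponential decay of $K_r$ now implies $K_z(o,x)^{3/2}\ge c'K_r(o,x)^2$ for all $x$, with $c'>0$. By \eqref{eq:bubble}, $\sum_nz^{-n}\|A^n\delta_o\|_{\ell^{3/2}}=\infty$. Hence $\theta(G)\ge z>r$.

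For the product, notice that the nonnegativity of the entries of $A$ gives
$$\theta(G)=\limsup_{s\to\infty}s^{-1}\log\|e^{sA}\delta_o\|_{\ell^{3/2}} .$$
On a Cartesian product, this norm factorizes. If $A'$ is the adjacency operator of the second graph, then $\|e^{sA'}\delta_{o'}\|_{\ell^{3/2}}\ge\|e^{sA'}\delta_{o'}\|=e^{s\|A'\|+o(s)}$. So the value of $\theta$ for the product is at least $\theta(G)+\|A'\|$, while the norm of its adjacency operator is $\|A\|+\|A'\|$.
\end{proof}

\end{document}
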